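# Sharp Trade-offs between Latent Features and Errors in Networks

Claude

*Autonomous unpublished manuscript*

## with an Erdős–Goodman–Pósa Theorem for Imperfect Labelings

## ABSTRACT

A common way to explain a network is to give each vertex $k$ binary features, so that two vertices share a feature when they are adjacent. A labeling is judged by how many pairs it gets right. With enough features every graph has a perfect labeling, so a good score is informative only if it beats what $k$ features achieve on an arbitrary graph.

We determine this baseline, with sharp constants, for both objectives studied by Tsourakakis [16]. For the normalized objective, $((6/5)^3+o(1))\,d/\varepsilon^2$ features bring every graph of average degree $d$ within $\varepsilon$ of a perfect score, and random graphs need this many. This holds as $d\to\infty$ and $\varepsilon\to0$, provided $\varepsilon\gg d/n$ and $\varepsilon\ge \operatorname{polylog}(d)/d$. For overlapping correlation clustering, the worst graph on $n$ vertices forces $(2/9+o(1))\,n^3/k$ errors whenever $n\ll k\le n^2/\operatorname{polylog} n$. One simple algorithm attains both bounds. The lower bounds come from a structure theorem for all accurate labelings of a random graph.

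## Categories and Subject Descriptors

G.2.2 [**Graph Theory**]: Graph Labeling; G.3 [**Probability and Statistics**]

## General Terms

Theory, Algorithms

## Keywords

Latent features; Overlapping clustering; Intersection number; Random graphs; Containers

## 1. INTRODUCTION

Latent feature models describe a network by a list of overlapping communities. In overlapping correlation clustering [4], one seeks $k$ communities that cover as many edges and as few non-edges as possible. Tsourakakis [16] gave this objective a probabilistic interpretation. For sparse graphs he proposed a normalized version, in which edges and non-edges carry about the same total weight.

Perfect scores are well understood. Erdős, Goodman and Pósa [7] proved that $\lfloor n^2/4\rfloor$ features suffice for every graph on $n$ vertices. An induced $K_{\alpha,\beta}$ requires $\alpha\beta$ features [16], so the balanced complete bipartite graph is extremal.

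Now allow a few errors on that graph. Cut each side into $\lfloor\sqrt k\rfloor$ nearly equal groups, and use one feature for each pair of groups on opposite sides. Every edge is covered, and the only errors are the $O(n^2/\sqrt k)$ pairs inside groups. A constant number of features therefore gets 99% of the pairs right. The hardest graph to explain perfectly is easy to explain approximately, and this leads to our question:

*How close to a perfect score can $k$ features come on every graph, including graphs with no latent structure?*

Our contributions are the following.

**Sparse graphs.** In a wide range of parameters, the worst graph of average degree $d$ misses the perfect normalized score by $(1+o(1))(6/5)^{3/2}\sqrt{d/k}$ (Theorem 2). The answer does not depend on $n$. Thus accuracy $\varepsilon$ costs about $1.728\,d/\varepsilon^2$ features. A union bound over all $2^{nk}$ labelings shows only that $\Omega(d\log(1/\varepsilon))$ are needed.

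**Arbitrary graphs.** The worst graph on $n$ vertices forces $(2/9+o(1))n^3/k$ errors (Theorem 3). Random graphs of small density attain this bound, and complete bipartite graphs fall far below it.

**Other regimes.** Table 1 shows the rest of the trade-off for the normalized objective (Theorem 4).

**Structure.** Our algorithm builds each feature from part of a large block and a small bundle of outside vertices. We prove that every accurate labeling of a random graph covers almost all edges in essentially this way (Lemma 5).

| Number of features | Worst-case loss, asymptotically |
|---|---|
| $k\ll d$ | $1$ |
| $d\ll k\ll\min\{d^3,\,n^2/d\}$ | $(6/5)^{3/2}\sqrt{d/k}$ |
| $n^2/d\ll k\ll m$ | $4n/(9k)$ |
| $d^3\ll k\ll m$ | $d^2/k$, up to logarithmic factors |

**Table 1: Distance from a perfect normalized score for graphs with $m$ edges and average degree $d\ll n$. Logarithmic margins in the ranges are omitted here and given in Section 3.**

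## 2. THEORETICAL PRELIMINARIES

A graph $G(V,E)$ has $n$ vertices and $m$ edges. We write $N=\binom n2$, $d=2m/n$ and $p=m/N$. Parameters may depend on $n$, limits are taken as $n\to\infty$, and $x\ll y$ means $x=o(y)$. The graph $G(n,m)$ is uniform among graphs with these parameters, and *whp* means with probability tending to 1.

DEFINITION 1 (LABELING). *A labeling $\omega:V\to\{0,1\}^k$ is identified with its features $K_i=\{u:\omega(u)_i=1\}$. A membership is a pair $(u,i)$ with $u\in K_i$. The set $E_\omega$ of covered pairs consists of all pairs of distinct vertices that share a feature.*

DEFINITION 2 (ERROR AND LOSS). *Let $\mathrm{FN}=|E\setminus E_\omega|$ and $\mathrm{FP}=|E_\omega\setminus E|$. Define*

$$\mathrm{err}(\omega)=\mathrm{FN}+\mathrm{FP},\qquad \mathrm{loss}(\omega)=\frac{\mathrm{FN}}m+\frac{\mathrm{FP}}N .$$

*Their minima over labelings with $k$ features are $\mathrm{err}_k(G)$ and $\mathrm{loss}_k(G)$.*

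Objective 1 of [16] equals $N-\mathrm{err}(\omega)$. The normalized objective of [16, Section 4.3] equals $2-p-\mathrm{loss}(\omega)$.

We use one concentration inequality and two standard facts.

THEOREM 1 (AZUMA–HOEFFDING [1, 11]). *Let $X_1,\dots,X_m$ be adapted to a filtration and take values in $[0,L]$. If each $X_t$ has conditional expectation at least $\mu$ given the past, then for $y>0$,*

$$\mathbf{Pr}\Big[\sum_t X_t\le m(\mu-y)\Big]\le e^{-my^2/(2L^2)}.$$

LEMMA 1. *Let $\mathcal A$ be a fixed family of sets of pairs, each of size at most $\alpha N$. If $m\to\infty$, $\alpha\to0$ and $\ln|\mathcal A|\ll m\ln(1/\alpha)$, then whp every member of $\mathcal A$ contains $o(m)$ edges of $G(n,m)$.*

PROOF. A given member contains at least $\eta m$ edges with probability at most $2^m\alpha^{\eta m}$. Take $\eta=(m+\ln|\mathcal A|)/(m\ln(1/\alpha))$ and apply the union bound. $\square$

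LEMMA 2. *Fix $0<a<1$. Suppose all but $o(N)$ pairs are assigned to one of their endpoints, and vertex $u$ receives $r_u$ pairs. Then $\sum_u r_u^a\ge(1-o(1))\,n^{1+a}/(1+a)$.*

PROOF. Assign the remaining pairs arbitrarily. Since $x^a$ is subadditive and concave, this raises the sum by $o(n^{1+a})$. We now have the score sequence of a tournament, which is majorized by $(n-1,\dots,1,0)$ [13]. By concavity its sum is at least $\sum_{j<n}j^a$. $\square$

## 3. PROPOSED METHOD

**Blocks and bundles.** Suppose we accept as errors all non-edges inside a block $P$ of vertices. Then one feature covers all edges between $P$ and an outside vertex $v$, at no further cost: it consists of $v$ and its neighbors in $P$. To save features, we let a bundle of outside vertices share one feature. This gives Algorithm 1, which runs in time $O(m+nJ)$.

**Algorithm 1** Blocks and Bundles

**Input:** Graph $G$, integers $0=n_0\le\dots\le n_J=n$ and $b_1\ge\dots\ge b_J\ge1$.

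1. Number the vertices $1,\dots,n$ uniformly at random.
2. For $j=1,\dots,J$:
   - Create the feature $P_j=\{n_{j-1}+1,\dots,n_j\}$, called a *block*.
   - Cut $\{1,\dots,n_{j-1}\}$ into $\lceil n_{j-1}/b_j\rceil$ intervals of at most $b_j$ vertices, called *bundles*.
   - For each bundle $Q$, create the feature $Q\cup\{u\in P_j: u\text{ has a neighbor in }Q\}$.

LEMMA 3. *Every graph has labelings with at most $k$ features, with $\mathrm{FN}=0$, and with the following bounds.*

*(a) If $1\le d\ll k\le m$, then $\mathrm{FP}\le\big(\sqrt{54/125}+o(1)+O(1/d)\big)\,n^2\sqrt{d/k}$.*

*(b) If $n\ll k\ll n^2$, then $\mathrm{FP}\le(2/9+o(1))\,n^3/k$.*

*(c) If $k\le m$, then $\mathrm{FP}\le 8m^2/k$.*

PROOF. Algorithm 1 covers every edge and uses at most $2J+\sum_j n_{j-1}/b_j$ features. With $a_j=|P_j|$, we have

$$\mathbb E[\mathrm{FP}]\le\sum_j\binom{a_j}2+p\sum_j a_jn_{j-1}(b_j-1)+\sum_ja_j(b_j-1).\tag{1}$$

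The first sum counts pairs inside blocks. For the second, the expected number of edges from $P_j$ to earlier vertices is $pa_jn_{j-1}$. Each such edge joins its endpoint in $P_j$ to at most $b_j-1$ further vertices of a bundle. The third sum counts pairs inside bundles, each at its lower endpoint.

For (a), choose

$$J=\Big\lceil\sqrt{15k/(2d)}\Big\rceil,\qquad n_j=\lfloor n(j/J)^3\rfloor,\qquad b_j=\Big\lceil\frac{nJ^2}{5j(k-2J)}\Big\rceil .$$

Since $\sum_{j\le J}(j-1)^3j\le J^5/5$, we use at most $k$ features. Also $1\ll J\ll k$ and $J=O(\sqrt n)$. Comparing sums with integrals, the three terms of (1) are at most

$$(1+o(1))\frac{9n^2}{10J},\qquad(1+o(1))\frac{3dn^2J}{25k},\qquad O\Big(\frac{n^2J}k\Big).$$

Substituting $J$ gives (a).

For (b), choose $J=\lfloor3k/(n+6)\rfloor$, $n_j=\lfloor n(j/J)^2\rfloor$ and $b_j=1$. We use at most $2J+nJ/3\le k$ features. Only the first term of (1) remains. Since $1\ll J\ll n$, it equals $(1+o(1))\,2n^2/(3J)$.

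For (c), split $E$ into $k$ groups of at most $2m/k$ edges, and make the endpoints of each group a feature. $\square$

**Main results.** No labeling method improves on the constants in (a) and (b) in the following ranges.

THEOREM 2. *Suppose $d\to\infty$, $d\ll k\ll n^2/d$ and $k\le d^3/\ln^{25}d$. Over graphs with $n$ vertices and $m$ edges,*

$$\max_G\ \mathrm{loss}_k(G)=(1+o(1))\Big(\frac65\Big)^{3/2}\sqrt{\frac dk}.$$

*The same formula holds whp for $\mathrm{loss}_k(G(n,m))$.*

Since $\mathrm{loss}_k$ is non-increasing in $k$, we can solve for $k$.

COROLLARY 1. *Suppose $d\to\infty$, $d/n\ll\varepsilon\ll1$ and $\varepsilon\ge(\ln^{13}d)/d$. The least $k$ that guarantees loss at most $\varepsilon$ on every graph with $n$ vertices and average degree $d$ is $((6/5)^3+o(1))\,d/\varepsilon^2$.*

THEOREM 3. *Suppose $n\ll k\le n^2/\ln^{25}n$. Over all graphs with $n$ vertices,*

$$\max_G\ \mathrm{err}_k(G)=\Big(\frac29+o(1)\Big)\frac{n^3}k .$$

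For the remaining regimes, put

$$\ell=\ln(k/d),\qquad w=m/k,\qquad\delta=\min\big\{\sqrt{d/k},\ n/k\big\},$$

and consider the assumptions

$$d\ge1,\qquad\ell\to\infty,\qquad w\ge\ell^{12},\qquad p\le\ell^{-12}.\tag{2}$$

THEOREM 4. *Under (2), every graph has $\mathrm{loss}_k=O(\min\{\delta,\,d^2/k\})$, and whp $G(n,m)$ has $\mathrm{loss}_k=\Omega(\min\{\delta,\,d^2/(k\ell^{12})\})$. If also $k\gg n^2/d$, both bounds can be replaced by $(4/9+o(1))\,n/k$.*

The upper bounds follow from Lemma 3. We prove the lower bounds in Section 4, without optimizing the powers of the logarithms.

**When is a good score informative?** The transition occurs at $k\asymp d$. For a fixed $\omega$, Hoeffding's bound for sampling without replacement [11] shows that $|E\cap E_\omega|/m$ exceeds $|E_\omega|/N+\sqrt{k/d}$ with probability at most $e^{-nk}$. Hence whp

$$\mathrm{loss}_k(G(n,m))\ge1-p-\sqrt{k/d}.$$

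For $k\ll d\ll n$, a small loss therefore distinguishes a graph from noise. For $k\gg d$, every graph has loss $o(1)$. In that range, a ground-truth labeling that leaves a constant fraction of the edges unexplained scores worse than Algorithm 1, whose blocks are random.

## 4. LOWER BOUNDS

### 4.1 Setup

In Sections 4.1–4.4 we take $G=G(n,m)$ and assume (2). Define

$$b=\frac n{k\delta}\ge1,\qquad\rho=pb,\qquad\gamma=(\ln\ell)^{1/3}.$$

In Algorithm 1, typical blocks have order $\delta n$ and typical bundles have order $b$. If $kd\ge n^2$, then $b=1$ and $\rho=p$. If $kd\le n^2$, then $\delta=e^{-\ell/2}$ and $\rho=\delta n/(n-1)$. In both cases, for large $n$,

$$mb=\rho N,\qquad\delta\le\rho\le\ell^{-12},\qquad n/w=2e^\ell.\tag{3}$$

Call a labeling with $k$ features *accurate* if

$$\mathrm{FN}\le m/\ell\qquad\text{and}\qquad\mathrm{FP}\le\min\{2\delta N,\ mw/\ell^{12}\}.$$

An accurate labeling satisfies

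$$|E_\omega|\le3mb\qquad\text{and}\qquad|E_\omega|\le2mw/\ell^{12}.\tag{4}$$

All error terms below are uniform over accurate labelings.

PROPOSITION 1. *Whp every accurate labeling has $\mathrm{FP}\ge\delta n^2/15$. The constant $1/15$ improves to $\sqrt{54/125}-o(1)$ if $kd\ll n^2$, and to $2/9-o(1)$ if $kd\gg n^2$.*

The proof has three parts. We first extract from each accurate labeling a system of stars with a short description. We then bound the cost of covering random edges by one fixed system, with enough concentration for a union bound over all descriptions. Finally we optimize.

We need one more property of the random graph.

LEMMA 4. *Whp, in every set $C$ of at least $w$ vertices, at most $\ell^3$ vertices have more than $|C|/\ell$ neighbors in $C$.*

PROOF. Fix $C$ of size $x\ge w$ and a subset $C'$ of size $a=\lceil\ell^3\rceil$. At most $ax$ pairs inside $C$ meet $C'$. If every vertex of $C'$ has more than $x/\ell$ neighbors in $C$, then at least $j=\lceil ax/(2\ell)\rceil$ of these pairs are edges. This has probability at most

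$$\binom{ax}jp^j\le(2e\ell p)^j\le e^{-x\ell^2/2}.$$

There are at most $(2en/w)^x=(4e^{\ell+1})^x$ choices of $C$ and $C'$. Sum over $x$. $\square$

### 4.2 Accurate labelings are made of stars

A *star* is a set of pairs with a designated common endpoint, its *center*. A *star system* is a list of stars, each with at most $3\ell^2b$ pairs, such that no pair lies in more than $\ell^3$ of them.

LEMMA 5. *There is a collection of $\exp(O(m/\ell))$ star systems, depending only on $n,m,k$, such that the following holds whp. For every accurate $\omega$, there are a system $\mathcal S$ in the collection and a set $D\subseteq E_\omega\setminus E$ with these properties:*

*(i) All but $o(m)$ edges lie in stars of $\mathcal S$ that are contained in $E_\omega$.*

*(ii) No star of $\mathcal S$ contains a pair of $D$.*

*(iii) If $q_u$ stars have center $u$, then $\sum_{u:\,q_u>0}q_u/\deg_D(u)\le(1+o(1))k$.*

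In Algorithm 1, the stars join a vertex of a block to a bundle, and $D$ corresponds to the errors inside blocks.

PROOF. Call a subset of $V\times[k]$ a *sketch* if it has at most $m/\ell^2$ elements. By (3), the number of sketches is at most

$$(e\,nk\,\ell^2/m)^{m/\ell^2}=\exp(O(m/\ell)).$$

We construct $\mathcal S$ so that five sketches determine it, without further reference to $G$ or $\omega$. The collection consists of all systems that can arise in this way.

**Step 0: pruning.** For each covered edge, choose one feature containing both endpoints. Delete all memberships not used by these choices. At most $2m$ remain.

Next, delete all memberships of vertices whose degree in $E_\omega\setminus E$ exceeds $\gamma\delta n$. There are at most $2n/\gamma$ such vertices, and they meet $O(N/\gamma)$ pairs. There are at most $2^n\le4^m$ possible vertex sets, so by Lemma 1 only $o(m)$ edges become uncovered.

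Pruning only shrinks $E_\omega$, so it suffices to treat the pruned labeling, which we still call $\omega$. It satisfies (4). The graph $F=E_\omega\setminus E$ has at most $\delta n^2$ edges and maximum degree at most $\gamma\delta n$.

**Step 1: approximating $E_\omega$.** Sample each membership independently with probability $\theta=1/(8\ell^2)$. Let $H\subseteq E_\omega$ consist of the pairs that share a feature in the sample. Let $M$ be the sum over $i$ of the number of pairs inside $K_i$ that are missing from $H$.

A pair lying in $j$ features contributes $j(1-\theta^2)^j\le\theta^{-2}$ to $\mathbb E[M]$. By (4), $\mathbb E[M]\le128\,mw/\ell^8$. The expected sample size is at most $m/(4\ell^2)$. By Markov's inequality, we can fix a sample that is a sketch and has $M\le256\,mw/\ell^8$. This is the first sketch.

Call a membership $(u,i)$ *loose* if $u$ has more than $w/\ell^5$ non-neighbors in $H$ among the other vertices of $K_i$. There are at most $512\,m/\ell^3$ loose memberships.

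**Step 2: a container for each feature.** For each $i$ we run a version of the Kleitman–Winston procedure [12]. Non-neighbors refer to $H$ and exclude the vertex itself. Start with $C=V$. While $|C|>\gamma^2w$ and some vertex of $C$ has more than $|C|/\ell$ non-neighbors in $C$, take the first such vertex $u$ in a fixed order.

- If $(u,i)$ is a membership and is not loose, *record* it and delete the non-neighbors of $u$ from $C$.
- Otherwise, delete $u$ from $C$.

No vertex is taken twice, and $H$ together with the records determines the run. Each record multiplies $|C|$ by at most $1-1/\ell$. Since $n/w=2e^\ell$, there are at most $2\ell^2$ records per feature. As $k\le m/\ell^{12}$, the records form a second sketch.

Call $i$ *small* if the final set has $|C|\le\gamma^2w$, and in that case put $C_i=C$. Otherwise call $i$ *large*. For large $i$, obtain $C_i$ from $C$ by removing the vertices with more than $|C|/\ell$ neighbors in $G[C]$. By Lemma 4 there are at most $k\ell^3$ removals in total. They form a third sketch.

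Put $Y_i=K_i\setminus C_i$. A vertex of $Y_i$ has a loose membership, or is a non-neighbor of a recorded vertex, or was removed at the end. Hence

$$\sum_i|Y_i|\le\frac{512\,m}{\ell^3}+k\cdot2\ell^2\cdot\frac w{\ell^5}+k\ell^3\le\frac m{\ell^2}.$$

The sets $Y_i$ form a fourth sketch.

**Step 3: small features cover few edges.** The small features are determined by the sketches and one subset of each small $C_i$. This leaves $\exp(O(\gamma^2m))$ possibilities for the set of pairs they cover. That set has size at most $3\rho N$, and $\ln(1/\rho)\ge12\gamma^3$. By Lemma 1 it contains $o(m)$ edges.

**Step 4: large containers span few pairs.** Put $D=H\setminus E\subseteq F$. Let $i$ be large, and let $C$ be the final set of its run. Every $u\in C_i$ is joined in $D$ to all but at most $1+2|C|/\ell\le3|C_i|/\ell$ vertices of $C_i$. In particular,

$$\deg_D(u)\ge(1-3/\ell)\,|C_i|\qquad\text{for all }u\in C_i.\tag{5}$$

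It follows that $|C_i|\le2\gamma\delta n$. Also, any two vertices of $C_i$ have at least $(1-6/\ell)|C_i|\ge\gamma^2w/2$ common neighbors in $F$.

Let $B$ be the set of pairs that lie inside some large $C_i$. Counting paths of length two in $F$, and using $\delta^2\le d/k$, gives

$$|B|\le\frac2{\gamma^2w}\sum_v\binom{\deg_F(v)}2\le\frac{2\cdot\gamma\delta n\cdot\delta n^2}{\gamma^2w}\le\frac{4n^2}\gamma .$$

**Step 5: the stars.** For each large $i$ and each $u\in C_i$, form the star $\{uv:v\in Y_i\}$ with center $u$. There are at most $2\gamma\delta nk=2\gamma n^2/b$ stars. Call a star *active* if $u\in K_i$. Active stars are contained in $E_\omega$.

Start with $A=\emptyset$. While some active star has more than $3\ell^2b$ pairs outside $A$, add its pairs to $A$. By (4) this happens at most $m/\ell^2$ times. The indices $(u,i)$ of the added stars form the fifth sketch.

Discard every star that still has more than $3\ell^2b$ pairs outside $A$. No active star is discarded. Call a pair outside $A$ *crowded* if it lies in more than $\ell^3$ remaining stars. There are at most $6\gamma n^2/\ell$ crowded pairs.

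Let $Z$ be the union of $H$, $A$, $B$, the crowded pairs, and the pairs inside the sets $Y_i$. Obtain $\mathcal S$ by deleting the pairs of $Z$ from every remaining star. Then $\mathcal S$ is a star system, and the five sketches determine both $\mathcal S$ and $Z$.

**Step 6: the three properties.** The sets $H$ and $A$ and the pairs inside the $Y_i$ all lie in $E_\omega$. Thus $|Z|=O(N/\gamma)$, and by Lemma 1 the set $Z$ contains $o(m)$ edges.

Consider an edge outside $Z$ that is covered by a large feature $i$. It has one endpoint in $C_i$ and one in $Y_i$, so it lies in an active star. With Steps 0 and 3, this proves (i). Property (ii) holds because $D\subseteq H\subseteq Z$. By (5), each large feature contributes at most $(1-3/\ell)^{-1}$ to the sum in (iii). $\square$

### 4.3 The cost of covering random edges by stars

Let $\tau\to\infty$ so slowly that $\tau\le\ell^{1/5}$ and the $o(m)$ term in Lemma 5(i) is at most $m/\tau^2$. For a star system $\mathcal S$ and any pair $e$, define

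$$\sigma(e)=\min\big(\{\tau b\}\cup\{|S|:e\in S\in\mathcal S\}\big),\qquad T=\sum_e\sigma(e).$$

Covering an edge $e$ takes a star of size at least $\sigma(e)$. The next lemma shows that overlaps between stars save almost nothing.

LEMMA 6. *Fix a star system. With probability at least $1-e^{-m/(2\tau^4)}$, every union $U$ of its stars that contains all but $m/\tau^2$ edges satisfies $|U|\ge pT-o(mb)$.*

PROOF. Expose the edges $e_1,\dots,e_m$ in random order. Let $R_t$ be the union of all stars that contain one of $e_1,\dots,e_{t-1}$. Then $|R_t|\le3\ell^5mb$. Define

$$X_t=\min\big(\{\tau b\}\cup\{|S\setminus R_t|:e_t\in S\in\mathcal S\}\big).$$

Call a star *spoiled* at time $t$ if more than $b/\ell$ of its pairs lie in $R_t$. Each pair lies in at most $\ell^3$ stars, so at most $\ell^4|R_t|/b$ stars are spoiled. By (3), the number of pairs in spoiled stars is at most

$$3\ell^6|R_t|\le9\ell^{11}\rho N\le9N/\ell .$$

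If $e_t$ lies in no spoiled star, then $X_t\ge\sigma(e_t)-b/\ell$. Given the past, $e_t$ is uniform on the unexposed pairs, and at most $pN$ pairs have been exposed. Hence

$$\mathbb E[X_t\mid e_1,\dots,e_{t-1}]\ge\frac TN-\frac b\ell-\tau b\Big(\frac9\ell+p\Big)=\frac TN-o(b).$$

Theorem 1, with $L=\tau b$ and $y=b/\tau$, gives $\sum_tX_t\ge pT-o(mb)$ with the stated probability.

Now let $U$ be any union as in the statement. For each $e_t\in U$, choose a star $S_t\subseteq U$ containing it. The sets $S_t\setminus R_t$ are disjoint, because $S_t\subseteq R_{t'}$ for $t'>t$. Therefore

$$|U|\ge\sum_{t:\,e_t\in U}X_t\ge\sum_tX_t-\frac m{\tau^2}\cdot\tau b\ge pT-o(mb).\qquad\square$$

### 4.4 Proof of Proposition 1

Since $m/\tau^4\gg m/\ell$, whp Lemma 6 holds for all the systems of Lemma 5 at once. Let $\omega$ be accurate and take $\mathcal S$ and $D$ from Lemma 5. Let $U$ be the union of the stars contained in $E_\omega$. The sets $D$ and $U\setminus E$ are disjoint subsets of $E_\omega\setminus E$, so

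$$\mathrm{FP}\ge|D|+\max\{0,\ pT-m-o(mb)\}.\tag{6}$$

By (4), $|U|\le3mb$, and hence $T\le4Nb$. So all but $4N/\tau=o(N)$ pairs have $\sigma(e)<\tau b$. Assign each such pair to the center of a smallest star containing it.

Let $r_u$ be the number of pairs assigned to $u$, and let $T_u$ be the sum of $\sigma$ over them. The sum of $1/\sigma$ over these pairs is at most $q_u$, since each star contributes at most 1. By Cauchy–Schwarz, $r_u^2\le q_uT_u$. Hölder's inequality, applied over the vertices with $q_u>0$, gives

$$\Big(\sum_ur_u^{2/3}\Big)^3\le\Big(\sum_u\deg_D(u)\Big)\Big(\sum_u\frac{q_u}{\deg_D(u)}\Big)\Big(\sum_uT_u\Big)\le(2+o(1))\,|D|\,k\,T.$$

By Lemma 2 the left side is at least $((3/5)^3-o(1))\,n^5$. Thus

$$|D|\,T\ge\Big(\frac{27}{250}-o(1)\Big)\frac{n^5}k.\tag{7}$$

**Case I: $kd\le n^2$.** Here $\delta=\sqrt{d/k}$ and $mb=\delta n^2/2$. By (6), (7) and the AM–GM inequality,

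$$\mathrm{FP}\ge2\sqrt{p|D|T}-m-o(\delta n^2)\ge\Big(\sqrt{\frac{54}{125}}-\frac1{2b}-o(1)\Big)\delta n^2 .$$

The coefficient exceeds $1/15$ because $b\ge1$. If $kd\ll n^2$, then $b\to\infty$ and we obtain the sharp constant.

**Case II: $kd\ge n^2$.** Here $b=1$ and $\delta=n/k$. Since $\mathrm{FP}\le2\delta N$, inequality (6) gives

$$T\le\big(1+2\delta/p+o(1)\big)N,\qquad\text{where }\ \delta/p\le n^2/(kd)\le1.$$

By (7), $\mathrm{FP}\ge|D|\ge(9/125-o(1))\,n^3/k\ge\delta n^2/15$.

If $kd\gg n^2$, then $T=(1+o(1))N$. Each $\sigma(e)$ is either 1 or at least 2, so all but $o(N)$ pairs form a star by themselves. Keep only the assignments of these pairs. Now $r_u\le q_u$, and Lemma 2 with Cauchy–Schwarz gives

$$\Big(\frac49-o(1)\Big)n^3\le\Big(\sum_u\sqrt{r_u}\Big)^2\le\Big(\sum_u\deg_D(u)\Big)\Big(\sum_u\frac{q_u}{\deg_D(u)}\Big)\le(2+o(1))\,|D|\,k .$$

Hence $\mathrm{FP}\ge(2/9-o(1))\,n^3/k$. $\square$

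### 4.5 Proofs of the main theorems

PROOF OF THEOREM 2. We have $\ell\to\infty$, $\delta=\sqrt{d/k}$ and $p\ll\delta=e^{-\ell/2}$. Also $\ell\le2\ln d$, so

$$w/b=\tfrac12\sqrt{d^3/k}\gg\ell^{12}.$$

Thus (2) holds, and $mw/\ell^{12}\gg mb=\delta n^2/2$. Every labeling with loss at most $2\delta$ is therefore accurate. By Proposition 1, whp each such labeling has loss at least $(2\sqrt{54/125}-o(1))\delta$. Since $2\sqrt{54/125}=(6/5)^{3/2}<2$, this bound holds for all labelings. Lemma 3(a) matches it on every graph. $\square$

PROOF OF THEOREM 3. The upper bound is Lemma 3(b). For the lower bound, put $\lambda=\ln(k/n)$ and take $G(n,m)$ with $m=\lfloor N/(2\lambda)^{12}\rfloor$. Then $\ell=(1+o(1))\lambda$ and $w=\Omega(\ln^{13}n)$, so (2) holds. Moreover,

$$kd/n^2=(1+o(1))\,e^\lambda/(2\lambda)^{12}\gg\ell .$$

Hence $\delta=n/k$ and $\delta N\le m/\ell$. Every labeling with at most $\delta N$ errors is therefore accurate, and whp has $\mathrm{FP}\ge(2/9-o(1))n^3/k$. All other labelings have more than $\delta N=(1/2-o(1))n^3/k$ errors. $\square$

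PROOF OF THEOREM 4. For the upper bounds, use the part of Lemma 3 that corresponds to the smallest of $\sqrt{d/k}$, $n/k$ and $d^2/k$. If this is $n/k$, then $n\ll n^2/d\le k\ll n^2$, so part (b) applies.

A labeling with loss at most $\min\{\delta,\,d^2/(2k\ell^{12})\}$ is accurate, so whp its loss is at least $2\delta/15$. This gives the general lower bound. If $kd\gg n^2$, then $\delta N\le m$, so every labeling with loss at most $\delta$ is accurate. Proposition 1 then gives the constant $4/9$. $\square$

## 5. RELATED WORK

**Perfect labelings.** The least $k$ with $\mathrm{err}_k(G)=0$ is the intersection number of $G$ [7]. For random graphs it was studied by Bollobás, Erdős, Spencer and West [3] and by Frieze and Reed [8]. Guo, Patton and Warnke [10] showed that it has order $n^2p/(\log_{1/p}n)^2$ whenever $p\gg n^{-2}$ is bounded away from 1. For $d=n^{o(1)}$, a perfect labeling thus needs order $nd$ features, while loss $\varepsilon$ needs only $O(d/\varepsilon^2)$. Nguyen, Scott, Seymour and Thomassé [15] proved subquadratic bounds for graphs with no induced $K_{t,t}$. Exact representations under other adjacency rules are treated by Dau and Milenkovic [5] and by Basu, Rödl and Sales [2].

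**Imperfect labelings.** The two objectives come from Bonchi, Gionis and Ukkonen [4] and Tsourakakis [16], who study how to optimize them on a given graph. We know of no earlier determination of their worst-case values in our ranges, even up to constant factors. The quantity $\mathrm{err}_k$ is an analogue of Valiant's matrix rigidity [17], with the intersection number in place of rank. For modularity, Guimerà, Sales-Pardo and Amaral [9] observed that random graphs can score well.

**Techniques.** Covering the edges between a vertex and a clique by one further clique is a known device, used for example in [15, Theorem 2.8]. Block decompositions of this kind go back to Lupanov [14], and bundles resemble Dorfman's pooled tests [6]. Step 2 of Lemma 5 adapts the procedure of Kleitman and Winston [12]. That procedure needs a host graph known in advance, whereas $E_\omega$ depends on the random graph. The sampling in Step 1 supplies a host graph with a short description.

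## 6. CONCLUSION

**Summary.** We asked how well $k$ latent features explain an arbitrary network. In the main ranges, the worst-case normalized loss is asymptotic to $(6/5)^{3/2}\sqrt{d/k}$, and the worst-case number of errors is asymptotic to $2n^3/(9k)$. Random blocks of suitably unequal sizes attain both bounds, and on random graphs no labeling does asymptotically better.

**Open Problems.** For $d^3\ll k\ll m$, our bounds differ by a power of $\ln(k/d)$. What is the correct order? What replaces $2/9$ when $k$ is within a polylogarithmic factor of $n^2$? In that range, small cliques of the graph itself become useful. Finally, the model of [16] also allows adjacency to require $r>1$ common features. How does the cost $d/\varepsilon^2$ change with $r$?
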